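# How much a wrong field characteristic can cost in communicating the sum of sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study directed acyclic networks in which every terminal wants the sum of $m$ sources. It is known that such a network can be solvable exactly over the fields whose characteristic lies in a prescribed finite or cofinite set $\mathcal P$ of primes. We ask how much rate can be lost over the other fields. For linear codes, we show that the supremum of the loss factor is exactly $m$. More precisely, for every such $\mathcal P$, every $m\ge2$, every $\epsilon>0$ and all large integers $R$, some network has linear capacity $R$ inside $\mathcal P$ and at most $(1/m+\epsilon)R$ outside. For arbitrary codes, let $\mathcal P$ be finite and nonempty with product $M$, and let $M+1$ divide $m-1$. We construct a network of capacity one inside $\mathcal P$ whose loss factor outside is exactly $1+(m-1)/(M+1)^2$. When vanishing error is allowed, no network solvable inside $\mathcal P$ falls below rate one by more than $O(\log M)$ times this factor. The number of terminals is unrestricted throughout.

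## I. INTRODUCTION

Coding at intermediate nodes allows a single source to multicast at the min-cut rate [1], and linear operations suffice for this [2], [3]. With long enough blocks, the choice of the finite field has no effect on that rate.

The situation changes when the terminals want the sum of several sources, a problem introduced by Ramamoorthy [4]. For any finite set $\mathcal P$ of primes, Rai, Dey and Karandikar [5] constructed a network that has a linear code of rate one exactly when the characteristic lies in $\mathcal P$. Rai and Dey [6] extended this to cofinite sets and showed that linear codes can be insufficient. Das and Rai [7] extended it to every rational rate.

The work closest to ours is that of Tripathy and Ramamoorthy [8], [9], who showed that the loss outside $\mathcal P$ can be unbounded. From a $2$-$(v,r,1)$ design they obtain a network with $m=v+v(v-1)/(r(r-1))$ sources. Its capacity is one if the characteristic divides $r-1$, and $r(r-1)/(r(r-1)+v-1)$ otherwise. For fixed $r$, this is a loss by a factor of order $\sqrt m$. On the other side, time-sharing shows that the loss factor never exceeds $m$ [10].

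Related questions have been studied for other demands. Dougherty, Freiling and Zeger [11] defeated linear codes by joining two networks that need different characteristics. In index coding, gaps between fields that grow polynomially with the number of messages were found in [12], [13]. The use of a common linear code at all sources to compute a sum goes back to Körner and Marton [14], and was developed for multiple-access channels in [15].

In this paper we strengthen the theorem of [5] as follows. If $\mathcal P$ is finite, $M$ denotes the product of its elements. If $\mathcal P$ is cofinite, $M$ denotes the product of the primes outside it. An empty product is $1$.

- For every finite or cofinite $\mathcal P$ and every $m\ge2$, there are networks of large min-cut in which linear codes attain the min-cut inside $\mathcal P$, and are asymptotically no better than time-sharing outside (Theorem 1). This is best possible.
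- At rate one, and for $m$ in an arithmetic progression, the linear capacity outside $\mathcal P$ can be made $O(\log^2(2M)/m)$ (Theorem 6).
- At rate one, for finite $\mathcal P$ and $m\equiv1\pmod{M+1}$, the loss factor for arbitrary codes can be made exactly $1+(m-1)/(M+1)^2$ (Theorem 7). For nonempty $\mathcal P$ and codes with vanishing error, this is optimal up to a factor $O(\log M)$ (Theorem 8).

Section II fixes the model. Section III contains the constructions and proofs, and Section IV lists what remains open.

## II. SYSTEM MODEL

A *sum-network* $\mathcal N$ is a directed acyclic graph with unit-capacity edges, sources $s_1,\dots,s_m$ without incoming edges, and any number of terminals. Let $F$ be a finite field. In a $(k,n)$ code over $F$, the sources hold independent uniform vectors $X_i\in F^k$. Each edge carries an element of $F^n$ computed from what is available at its tail. Write $[m]=\{1,\dots,m\}$ and $S_A=\sum_{i\in A}X_i$. Every terminal wants $S=S_{[m]}$. The rate of the code is $k/n$. Logarithms are to base $2$.

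Let $C_0(\mathcal N,F)$ be the supremum of the rates of zero-error codes, and let $C_{\rm lin}(\mathcal N,F)$ be the same supremum over $F$-linear codes. Let $C(\mathcal N,F)$ be the supremum of the limiting rates of sequences of codes whose error probability tends to zero. If $\mu$ is the smallest min-cut between a source and a terminal, then

$$\mu/m\le C_{\rm lin}\le C_0\le C\le\mu. \tag{1}$$

These are the time-sharing and cut bounds of [10]. For the first, the sources multicast in turn, using linear codes over an extension of $F$ [2], [3]. For the last, reveal all sources but one and apply Fano's inequality across a cut.

A *bottleneck* is an edge with a new tail and a new head. We say that a bottleneck is *fed by* certain sources and earlier bottlenecks if its tail has one incoming edge from each of those sources and from the head of each of those bottlenecks. The same term is used for terminals.

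For a linear code, let $V_i$ be the $k$-dimensional space of linear forms in $X_i$, and put $V=\bigoplus_iV_i$. Let $\Delta\subseteq V$ be the $k$-dimensional space of linear forms in $S$. The *span* of an edge is the subspace of $V$ generated by the $n$ forms it carries. A terminal can decode exactly when the sum of the spans of its incoming edges contains $\Delta$.

## III. RESULTS

We first describe a way of turning linear equations into families of sets. Let $\mathcal E$ be a family of subsets of a finite set $\Lambda$, and put $\kappa=\sum_{E\in\mathcal E}|E|$. For $z\in F^\Lambda$, write $z(E)=\sum_{l\in E}z_l$.

Fix integers $a\ge1$ and $N>a|\mathcal E|$. A *pattern* $\pi$ in $[N]$ consists of a *center* $c\in[N]$ and pairwise disjoint $a$-element sets $T_E\subseteq[N]\setminus\{c\}$, one for each $E\in\mathcal E$. Put

$$A_l(\pi)=\{c\}\cup\bigcup_{E\ni l}T_E\qquad(l\in\Lambda).$$

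For any vectors $x_1,\dots,x_N$ over $F$,

$$\sum_{l\in\Lambda}z_l\sum_{j\in A_l(\pi)}x_j=z(\Lambda)x_c+\sum_{E\in\mathcal E}z(E)\sum_{j\in T_E}x_j. \tag{2}$$

For our first network, choose the family as follows.

- If $\mathcal P$ is finite, let $\Lambda=\{0,\dots,M\}$. Let $\mathcal E$ consist of $[M]$ and the pairs $\{0,l\}$ for $l\in[M]$.
- If $\mathcal P$ is cofinite, let $\Lambda=\{0,\dots,M+1\}$. Let $\mathcal E$ consist of the pairs $\{0,l\}$ for $l\in[M+1]$.

In the first case, the equations $z(E)=0$ say that $z_l=-z_0$ for $l\neq0$ and that $Mz_0=0$, and then $z(\Lambda)=z_0$. In the second case, they say that $z_l=-z_0$ for $l\ne0$, and then $z(\Lambda)=-Mz_0$. So in both cases the system

$$z(E)=0\quad(E\in\mathcal E),\qquad z(\Lambda)=1 \tag{3}$$

has a solution over $F$ if and only if $\operatorname{char}F\in\mathcal P$.

Given $m,a,N$ and $R$, the network $\mathcal A$ has three layers of bottlenecks followed by the terminals.

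1. For $i\in[m]$ and $j\in[N]$, a bottleneck $(i,j)$ is fed by $s_i$.
2. For $i\in[m]$ and nonempty $A\subseteq[N]$, a bottleneck $(i,A)$ is fed by the $(i,j)$ with $j\in A$.
3. A *configuration* is a tuple $\gamma=(\pi_1,\dots,\pi_m)$ of patterns that have the same center and are otherwise disjoint. For each configuration, a bottleneck $\gamma$ is fed by all $(i,A_l(\pi_i))$ with $i\in[m]$ and $l\in\Lambda$.
4. For every $R$ configurations with distinct centers, a terminal is fed by the corresponding $R$ bottlenecks.

Our main result concerns this network.

*Theorem 1:* Let $\mathcal P$ be a finite or cofinite set of primes, let $m\ge2$, and let $\epsilon>0$. For every sufficiently large integer $R$, there is a sum-network $\mathcal A$ with $m$ sources such that, for every finite field $F$:

(a) if $\operatorname{char}F\in\mathcal P$, then $C_{\rm lin}(\mathcal A,F)=R$, and a vector linear code attains this rate;

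(b) if $\operatorname{char}F\notin\mathcal P$, then $C_{\rm lin}(\mathcal A,F)\le(1/m+\epsilon)R$.

The proof uses two lemmas. The first expresses the fact that a bottleneck of the second layer cannot tell which of its inputs is the center.

*Lemma 2:* Let $\mathcal E$ be any family of subsets of $\Lambda$. Let $w\in F^\Lambda$ satisfy $\sum_lw_lz_l=0$ whenever $z(E)=0$ for all $E\in\mathcal E$. Let $Q_1,\dots,Q_N$ be vector spaces, and fix linear maps
$$\psi_{l,A}:F^n\to\bigoplus_{j\in A}Q_j\subseteq\bigoplus_{j\in[N]}Q_j.$$
For a pattern $\pi$ with center $c$ and for $\xi\in(F^n)^\Lambda$, let $y_{l,j}$ be the $j$-th component of $\psi_{l,A_l(\pi)}(\xi_l)$. Define
$$K_\pi=\Big\{\xi:\ \sum_ly_{l,j}=0\text{ for all }j\ne c\Big\}.$$
If $\pi$ is uniformly random, then the map $\xi\mapsto\sum_lw_ly_{l,c}$ on $K_\pi$ has expected rank at most $\kappa n/(a+1)$.

**Proof:** By hypothesis, $w$ is a linear combination of the indicator vectors of the sets in $\mathcal E$. So it suffices to show, for each $E$, that $\xi\mapsto\sum_{l\in E}y_{l,c}$ has expected rank at most $|E|n/(a+1)$ on $K_\pi$.

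Condition on the set $J=\{c\}\cup T_E$ and on all $T_{E'}$ with $E'\ne E$. This fixes $A_l(\pi)$ for every $l\in E$, and leaves $c$ uniform in $J$. Let $H\subseteq\bigoplus_{j\in J}Q_j$ be the image of the map
$$(\xi_l)_{l\in E}\longmapsto\Big(\sum_{l\in E}y_{l,j}\Big)_{j\in J}.$$
The space $H$ does not depend on $c$, and $\dim H\le|E|n$.

An index $j\in T_E$ belongs to $A_l(\pi)$ exactly when $l\in E$. Hence, for $\xi\in K_\pi$, the vector above vanishes outside $c$, and so $\sum_{l\in E}y_{l,c}\in H\cap Q_c$. The spaces $H\cap Q_c$, $c\in J$, form a direct sum inside $H$. Their average dimension is therefore at most $|E|n/(a+1)$. □

The second lemma says that random subspaces become nearly independent after a few others have been factored out. It is a subspace form of the pinning lemma [16], [17].

Let $L_1,\dots,L_N$ and $Z$ be subspaces of $V$, and let a bar denote the image in $V/Z$. For a set or list $I$ of indices, put
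$$\operatorname{def}_Z(I)=\sum_{j\in I}\dim\bar L_j-\dim\sum_{j\in I}\bar L_j .$$
This is the dimension of the kernel of the addition map $\bigoplus_{j\in I}\bar L_j\to V/Z$.

*Lemma 3:* Suppose that $\dim L_j\le d$ for all $j$ and that $N\ge D^2$. Choose $t$ uniformly from $\{0,\dots,\tau-1\}$, and let $\Pi$ be the sum of $t$ of the spaces $L_j$, with independent uniform indices. Let $I$ be an independent uniform $D$-element subset of $[N]$. Then, for every fixed $Z$,
$$\mathbb E\operatorname{def}_{Z+\Pi}(I)\le D^2d/\tau .$$

**Proof:** Start from $Z$ and add independent random spaces $L_j$ one at a time. Let $d_t\in[0,d]$ be the expected increase in dimension at step $t+1$.

Suppose first that $I$ is a list of $D$ independent uniform indices. Given $t$, the expectation is then $\sum_{s=0}^{D-1}(d_t-d_{t+s})$. By telescoping, $\sum_{t=0}^{\tau-1}(d_t-d_{t+s})\le sd$. The average over $t$ is thus at most $D^2d/(2\tau)$.

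The $D$ indices are distinct with probability at least $1/2$. Since $\operatorname{def}$ is nonnegative, conditioning on this event at most doubles the expectation. □

**Proof of Theorem 1:** A configuration $\gamma$ uses a set $I(\gamma)$ of $D=1+ma|\mathcal E|$ indices. Choose first $a$ and then $\tau$ so large that
$$\delta:=\frac{m\kappa}{a+1}+\frac{mD^2}{\tau}\le\frac\epsilon4 .$$
Take any $R\ge2\tau/\epsilon$, and put $N=\max(R,D)^2$.

*Part (a).* Let $\mathbb K$ be a finite extension of $F$ containing distinct elements $\alpha_1,\dots,\alpha_N$. Regard $X_i$ as a polynomial of degree less than $R$ over $\mathbb K$. Let $(i,j)$ carry $X_i(\alpha_j)$, and let $(i,A)$ carry the sum of its inputs.

By (2) and (3), the tail of a bottleneck $\gamma$ with center $c$ can compute $X_i(\alpha_c)$ for each $i$. It sends their sum, which is $S(\alpha_c)$. Each terminal receives $S$ at $R$ distinct points and interpolates. This code is $F$-linear and has rate $R$. No higher rate is possible, because a terminal has only $R$ incoming edges.

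*Part (b).* Fix a zero-error linear $(k,n)$ code. Let $L_{i,j}\subseteq V_i$ be the span of $(i,j)$, and put $L_j=\bigoplus_iL_{i,j}$, so that $\dim L_j\le mn$. Let $U_\gamma$ be the span of $\gamma$. For a subspace $Z\subseteq V$, define
$$Z^\flat=\bigoplus_{i=1}^m(Z\cap V_i),$$
and let $e(\gamma,Z)$ be the dimension of the image of $U_\gamma\cap Z$ in $V/Z^\flat$. We claim that, for fixed $Z$ and uniform $\gamma$,

$$\mathbb E\,e(\gamma,Z)\le\mathbb E\operatorname{def}_Z(I(\gamma))+\frac{m\kappa n}{a+1}. \tag{4}$$

To prove this, write each of the $n$ forms on $(i,A)$, once and for all, as a sum of elements of the $L_{i,j}$ with $j\in A$. This gives a linear map $\psi^i_A$ from $F^n$ to the external direct sum $\bigoplus_{j\in A}L_{i,j}$. For $\xi=(\xi_{i,l})\in(F^n)^{[m]\times\Lambda}$, put
$$u_{i,j}(\xi)=\sum_{l\in\Lambda}\psi^i_{A_l(\pi_i)}(\xi_{i,l})_j\in L_{i,j},\qquad u(\xi)=\sum_{i,j}u_{i,j}(\xi),$$
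where components outside $A_l(\pi_i)$ are zero. Every element of $U_\gamma$ has the form $u(\xi)$. Hence $U_\gamma\cap Z\subseteq u(\Xi_0)$, where $\Xi_0=\{\xi:u(\xi)\in Z\}$.

For $\xi\in\Xi_0$, the tuple $\big(\sum_i\bar u_{i,j}(\xi)\big)_{j\in I(\gamma)}$ lies in the kernel of the addition map. It therefore vanishes on a subspace $\Xi_1\subseteq\Xi_0$ of codimension at most $\operatorname{def}_Z(I(\gamma))$. An index $j\ne c$ occurs in at most one of the patterns $\pi_i$. So, on $\Xi_1$, we have $\bar u_{i,j}=0$ for all $i$ and all $j\ne c$.

Since (3) has no solution, the all-one vector $w$ satisfies the hypothesis of Lemma 2. Each $\pi_i$ is a uniform pattern. Apply the lemma with $Q_j=\bar L_{i,j}$ and with the maps $\psi^i_A$ reduced modulo $Z$. It shows that $\xi\mapsto\bar u_{i,c}(\xi)$ has expected rank at most $\kappa n/(a+1)$ on $\Xi_1$.

On the common kernel $\Xi_2\subseteq\Xi_1$ of these $m$ maps, every $u_{i,j}(\xi)$ lies in $Z\cap V_i$, so that $u(\xi)\in Z^\flat$. Thus $e(\gamma,Z)\le\dim\Xi_0-\dim\Xi_2$, and (4) follows.

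Now choose independent uniform configurations $\gamma_1,\dots,\gamma_R$, and independently choose $\Pi$ as in Lemma 3. Put
$$Z_r=\Delta+\Pi+\sum_{r'\ne r}U_{\gamma_{r'}} .$$
The space $Z_r$ is independent of $\gamma_r$. By (4) and Lemma 3, $\mathbb E\,e(\gamma_r,Z_r)\le\delta n$. The $R$ centers are distinct with probability at least $1/2$. So we may fix an outcome in which they are distinct and

$$\sum_{r=1}^Re(\gamma_r,Z_r)\le2R\delta n. \tag{5}$$

These $R$ bottlenecks feed a terminal. Hence every $\sigma\in\Delta$ can be written as $\sum_ru_r$ with $u_r\in U_{\gamma_r}$. Moreover, $u_r=\sigma-\sum_{r'\ne r}u_{r'}$ belongs to $Z_r$. It follows that
$$\Delta\subseteq\sum_r(U_{\gamma_r}\cap Z_r).$$

Let $Z=\Pi+\sum_rU_{\gamma_r}$. This space contains every $Z_r$, so $Z^\flat$ contains every $Z_r^\flat$. By (5), the image of $\Delta$ in $V/Z^\flat$ has dimension at most $2R\delta n$.

The projection $V\to V_i$ maps $\Delta$ onto $V_i$ and $Z^\flat$ onto $Z\cap V_i$. Therefore $\dim(Z\cap V_i)\ge k-2R\delta n$ for every $i$, and
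$$m(k-2R\delta n)\le\dim Z\le Rn+\tau mn .$$
Thus $k/n\le R/m+\tau+2R\delta\le(1/m+\epsilon)R$. □

Taking $\mathcal P$ to be a single prime and using (1) gives the exact worst case.

*Corollary 4:* Let $F$ and $F'$ be finite fields of different characteristics, and let $m\ge2$. Over all sum-networks with $m$ sources and $\mu\ge1$, the supremum of $C_{\rm lin}(\mathcal N,F)/C_{\rm lin}(\mathcal N,F')$ is $m$.

Joining two characteristics, as in [11], shows that the insufficiency of linear codes found in [6] can also be as large as (1) allows.

*Corollary 5:* For $m\ge2$, $\epsilon>0$ and every large integer $R$, there is a sum-network with $m$ sources for which $C_0=R$ and $C_{\rm lin}\le(1/m+\epsilon)R$ over every finite field.

**Proof:** Take the networks of Theorem 1 for $\{2\}$ and for the set of odd primes, with the same $R$, and identify their sources. Part (b) applies to one of the two, whatever the field.

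For a nonlinear code, take $\mathbb K$ of large degree $e$ over $F$. Put $p=2$ in the first network and $p=3$ in the second. Map $\mathbb K$ injectively into an $\mathbb F_p$-vector space of size at most $p|\mathbb K|$. In the first two layers, use the code of part (a) over $\mathbb F_p$ on the images of the values $X_i(\alpha_j)$. The tail of $\gamma$ recovers each $X_i(\alpha_c)$ from its image and adds these values in $\mathbb K$. Every edge needs at most $e+2$ symbols of $F$, and the rate $Re/(e+2)$ tends to $R$. □

The rate $R$ in Theorem 1 is large. We now return to rate one, the setting of [5].

*Theorem 6:* Let $\mathcal P$ be finite or cofinite, and let $b$ be the number of binary digits of $M$. For every $m=3ba+1$ with $a\ge1$, there is a sum-network $\mathcal B$ with $m$ sources and the following properties. If $\operatorname{char}F\in\mathcal P$, its capacity is one and is attained by a scalar linear code. Otherwise,
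$$C_{\rm lin}(\mathcal B,F)\le33b^2/m .$$

**Proof:** Let $\varepsilon_0=1,\varepsilon_1,\dots,\varepsilon_{b-1}$ be the binary digits of $M$, most significant first. Consider the equation $\alpha_0+\omega=1$ together with
$$\alpha_{j-1}+\beta_j=1,\qquad\alpha_{j-1}+\beta'_j=1,\qquad\alpha_j+\beta_j+\beta'_j+\varepsilon_j\omega=1$$
for $1\le j<b$. These determine all the variables from $\omega$. They give $1-\alpha_j=2(1-\alpha_{j-1})+\varepsilon_j\omega$, and hence $1-\alpha_{b-1}=M\omega$.

For finite $\mathcal P$, add the equations $\omega=1$ and $\alpha_{b-1}=1$. For cofinite $\mathcal P$, add $\omega'=1$ and $\alpha_{b-1}+\omega'=1$. We obtain a system $z(E)=1$, $E\in\mathcal E$, with $|\mathcal E|=3b$ and $\kappa\le8b$. It is solvable over $F$ exactly when $\operatorname{char}F\in\mathcal P$.

The network $\mathcal B$ has a bottleneck for each nonempty $A\subseteq[m]$, fed by the sources in $A$. For each pattern $\pi$ in $[m]$, it has a terminal fed by $s_c$ and by the bottlenecks $A_l(\pi)$. Note that a pattern uses all $m$ indices.

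If the system is solvable, let each bottleneck $A$ carry $S_A$. By (2), every terminal can compute $S$. One set $E\in\mathcal E$ is a singleton, and a source in $T_E$ reaches the terminal through only one bottleneck. So the capacity is at most one over every field.

Suppose now that the system is unsolvable, and fix a zero-error linear $(k,n)$ code. Then $k\le n$. Add a new element $0$ to $\Lambda$ and to every $E$. This raises $\kappa$ to at most $11b$ and gives $A_0(\pi)=[m]$. Every solution of the new homogeneous equations has $z_0=0$, so Lemma 2 applies with $w$ the indicator of $0$.

Take $Q_j=V_j$. For $l\ne0$, let $\psi_{l,A}$ map $F^n$ onto the span of the bottleneck $A$. Let $\psi_{0,[m]}$ map $F^n$ onto $\Delta$. The terminal of $\pi$ expresses each $\sigma\in\Delta$ as $\sum_{l\ne0}\psi_{l,A_l(\pi)}(\xi_l)$ plus a form in $X_c$. Choosing $\xi_0$ with $\psi_{0,[m]}(\xi_0)=-\sigma$ gives an element of $K_\pi$.

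The map in Lemma 2 is therefore onto $V_c$ for every $\pi$. Hence $k\le11bn/(a+1)\le33b^2n/m$. □

To bound nonlinear codes we need a different network. Let $\mathcal P$ be finite, put $r=M+1$, and let $m=ra+1$ with $a\ge1$. The network $\mathcal D$ consists of the following.

1. For every $A\subseteq[m]$ with $|A|=a+1$, there is a bottleneck fed by the sources in $A$.
2. For every such $A$, a terminal $t_A$ is fed by this bottleneck and by the sources outside $A$.
3. For every $c\in[m]$ and every ordered partition of $[m]\setminus\{c\}$ into $a$-element sets $B_1,\dots,B_r$, a terminal is fed by the $r$ bottlenecks $A_j=\{c\}\cup B_j$.

For $a=1$, the part of $\mathcal D$ with center $c=m$ is the network $\mathcal S_{M+2}$ of [5], up to repeated terminals. For every terminal in item 3,

$$\sum_{j=1}^rS_{A_j}=S+MX_c. \tag{6}$$

Using such an identity to show that a terminal learns an individual source is an idea of [8], as is the idea of sending that source in pieces. The new step is to charge this information to single bottlenecks and to average over the center. Put
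$$\Gamma=1+\frac{m-1}{(M+1)^2}.$$

*Theorem 7:* Let $\mathcal P$ be finite and let $m=(M+1)a+1$ with $a\ge1$. If $\operatorname{char}F\in\mathcal P$, then $\mathcal D$ has capacity one, attained by a scalar linear code. Otherwise,
$$C_{\rm lin}(\mathcal D,F)=C_0(\mathcal D,F)=C(\mathcal D,F)=1/\Gamma .$$

**Proof:** A source in $A$ has min-cut one to $t_A$, so $C\le1$. If $\operatorname{char}F\in\mathcal P$, sending $S_A$ on each bottleneck achieves rate one, by (6). Assume from now on that $M\ne0$ in $F$, and note that $1/\Gamma=r/(r+a)$.

For achievability, choose a finite extension $\mathbb K$ of $F$ with a distinct element $\alpha_A$ for each bottleneck. Regard $X_i$ as a polynomial of degree less than $r$ over $\mathbb K$. The bottleneck $A$ carries $S_A$, together with $X_i(\alpha_A)$ for all but one $i\in A$. These $r+a$ symbols also determine the omitted value. The terminal $t_A$ adds the remaining sources to $S_A$. A terminal in item 3 knows $X_c$ at $r$ points, so it recovers $X_c$ and then uses (6). The rate is $r/(r+a)$.

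For the converse, take any $(k,n)$ code, and measure entropy in symbols of $F$. By Fano's inequality, the entropy of $S$ given the inputs of any terminal is at most $\eta k$, where $\eta$ tends to zero with the error probability.

Let $Y_A$ be the message on the bottleneck $A$. The sources outside $A$ are independent of $(S_A,Y_A)$, so the terminal $t_A$ gives $H(S_A\mid Y_A)\le\eta k$. For each $c_0\in A$, the variables $S_A$ and $X_c$, $c\in A\setminus\{c_0\}$, are mutually independent. Hence
$$n\ge I(S_A;Y_A)+\sum_{c\in A\setminus\{c_0\}}I(X_c;Y_A).$$
Averaging over $c_0$ yields

$$\frac1{a+1}\sum_{c\in A}I(X_c;Y_A)\le\frac{n-(1-\eta)k}{a}. \tag{7}$$

For a terminal in item 3, identity (6) gives $H(X_c\mid Y_{A_1},\dots,Y_{A_r})\le(r+1)\eta k$. The sets $B_j$ are disjoint, so the $Y_{A_j}$ are conditionally independent given $X_c$. Therefore
$$(1-(r+1)\eta)k\le I(X_c;Y_{A_1},\dots,Y_{A_r})\le\sum_{j=1}^rI(X_c;Y_{A_j}).$$

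Choose this terminal uniformly at random. Given $A_j$, the center is uniform in $A_j$. By (7),
$$(1-(r+1)\eta)k\le\frac ra\big(n-(1-\eta)k\big).$$
Letting $\eta\to0$ gives $C\le r/(r+a)$. □

The bound of Theorem 6 involves $\log^2M$, whereas that of Theorem 7 involves $M^2$. The next result, which holds for every network, shows that this difference is unavoidable.

*Theorem 8:* Let $\mathcal P$ be finite and nonempty, and let $\mathcal N$ be any sum-network with $m$ sources. Suppose that, for each $p\in\mathcal P$, it has a zero-error code of rate at least $R>0$ over some finite field of characteristic $p$. Then, for every finite field $F$,

$$C(\mathcal N,F)\ge\frac{R}{1000\,\Gamma\log M}. \tag{8}$$

If also $m\le M^2/64$ and $\operatorname{char}F\ge M$, then

$$C(\mathcal N,F)\ge R\,\frac{\log\big(M^2/(64m)\big)}{12\log M}. \tag{9}$$

**Proof:** Run the given codes in parallel and use the Chinese remainder theorem. This delivers $L$ sums modulo $M$ to all terminals, with at most $(L\log M)/R+O(1)$ bits on each edge.

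Let $q=\operatorname{char}F$. We show that, for integers $2\le\beta\le q$ and $g\ge1$ with $g(\beta-1)^2\le M^2/64$,

$$C(\mathcal N,F)\ge\frac{R\log\beta}{6\lceil m/g\rceil\log M}. \tag{10}$$

Divide the sources into $\lceil m/g\rceil$ groups of size at most $g$. The sum of each group is computed separately, while the other sources input zero. All sums over $i$ below are taken within one group.

Identify the additive group $F^k$ with $\mathbb Z_q^h$. Source $i$ forms $W_i=GX_i+D_i\in\mathbb Z_q^{3h}$. Here the matrix $G$ and the vectors $D_i$ are uniform, independent, and known to all nodes. The $W_i$ are then independent and uniform, and $G$ is independent of the collection of all $X_i$ and $W_i$.

Write each coordinate of $W_i$ with $d=\lceil\log q/\log\beta\rceil\le2\log q/\log\beta$ digits in base $\beta$. Use the network to add each of these $L=3hd$ digits over the group, modulo $M$.

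Let $\sigma$ be the integer sum of one digit. Its variance is at most $g(\beta-1)^2/4\le M^2/256$. The terminals choose an integer $\hat\sigma\equiv\sigma\pmod M$ nearest to $\mathbb E\sigma$. The integer $\zeta=(\sigma-\hat\sigma)/M$ satisfies $|\zeta|\le2|\sigma-\mathbb E\sigma|/M$, and so
$$\mathbb E|\zeta|\le\mathbb E\zeta^2\le1/64 .$$

The $3h$ coordinates are independent and identically distributed. With probability tending to one as $h\to\infty$, the vector of all $L$ errors $\zeta$ therefore has $\ell_1$-norm at most $L/32$. The number of integer vectors satisfying this bound is at most
$$32^{L/32}\Big(\sum_{j\in\mathbb Z}32^{-|j|}\Big)^L=32^{L/32}(33/31)^L\le2^{L/4}\le q^{3h/2}.$$

Reassemble the estimates $\hat\sigma$ into a vector $\hat W\in\mathbb Z_q^{3h}$. With probability tending to one, $\sum_iW_i-\hat W$ lies in a fixed set $\Omega$ of size at most $q^{3h/2}$. The terminals look for a unique $x\in\mathbb Z_q^h$ with
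$$Gx+\sum_iD_i-\hat W\in\Omega .$$

The true sum $x_0=\sum_iX_i$ passes this test with probability tending to one. For $x\ne x_0$, the vector $G(x-x_0)$ is uniform given all the $X_i$ and $W_i$. So the probability that some wrong $x$ passes is at most $q^hq^{3h/2}q^{-3h}=q^{-h/2}$.

Fix $G$ and the $D_i$ so that the error probability is at most its average. Each source holds $h\log q$ bits, and each edge carries at most $3hd\lceil m/g\rceil(\log M)/R+O(1)$ bits. This proves (10).

If $M\ge8$, take $\beta=2$ and $g=\lfloor M^2/64\rfloor\ge M^2/128$. Then
$$\lceil m/g\rceil\le1+128(m-1)/M^2\le162\,\Gamma,$$
and (8) follows. If $M<8$, then $m\le64\Gamma$, and (8) follows from (1), since $\mu\ge R$. For (9), take $g=m$ and $\beta=\lfloor M/(8\sqrt m)\rfloor+1$. □

*Corollary 9:* Let $\mathcal P$ be finite and nonempty, and let $0<\epsilon<1$. Consider the networks that have linear codes of rate one over all finite fields with characteristic in $\mathcal P$. The least number of sources for which such a network can have $C\le\epsilon$ over all other finite fields lies between $M^{2-12\epsilon}/64$ and $(M+1)^2/\epsilon$. To obtain only $C_{\rm lin}\le\epsilon$, at most $36b^2/\epsilon$ sources are needed, where $b=\lfloor\log M\rfloor+1$.

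**Proof:** The lower bound is immediate if $m>M^2/64$. Otherwise it follows from (9), applied to a field of characteristic greater than $M$. For the upper bounds, take $a=\lceil(M+1)(1/\epsilon-1)\rceil$ in Theorem 7, and the least admissible $m\ge33b^2/\epsilon$ in Theorem 6. □

## IV. DISCUSSION

For linear codes and unrestricted rate, the worst-case cost of a wrong characteristic is a factor $m$, whatever the primes involved. The converse proofs of Theorems 1 and 6 use only linear algebra. For finite $\mathcal P$, they therefore also apply to linear codes over $\mathbb R$ and $\mathbb C$. For arbitrary codes and a fixed finite nonempty $\mathcal P$, the worst-case cost is still of order $m$.

Several questions remain. Theorems 7 and 8 differ by a factor of order $\log M$, and we have not proved Theorem 8 with $C_0$ in place of $C$. We do not know whether the factor $b^2$ in Theorem 6 can be replaced by a constant. Finally, our networks have very many terminals, and we have not determined how many are needed to attain these losses.
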